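\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prt}{\textit{partition}}
\newcommand{\NP}{\mathcal{NP}}

\title{Scheduling with a Single Resource per Job:\\ An Approximation Scheme for Machines of Bounded Width and a Dichotomy for Uniform Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-preemptive scheduling on parallel machines where each job needs one resource and jobs that share a resource may not overlap. We give a deterministic polynomial-time approximation scheme for the total weighted completion time, with release dates, on unrelated machines of bounded width. This means that the machines can be arranged in a constant number of sequences, along each of which no processing time decreases. It covers any number of uniform machines and any fixed number of unrelated machines. We also classify the unweighted problem without release dates by the speeds of the machines. It is $\NP$-hard for every fixed vector of rational speeds that are not all equal. If the number of machines is part of the input, it is strongly $\NP$-hard even when one machine has speed 2 and all others have speed 1. For equal speeds it is polynomially solvable, so the hardness conjectured by Janssen et al.\ for that case fails unless $\mathcal P=\NP$.
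\end{abstract}

\section{Introduction}
This paper is about minimizing the total (weighted) completion time on parallel machines when each job occupies, besides a machine, one auxiliary resource of which there is a single copy. Jobs may not be interrupted. Janssen et al.~\cite{janssen} denote this constraint by \prt{} in the three-field notation of Graham et al.~\cite{graham}. The unweighted problems on identical, uniform and unrelated machines are thus $P|\prt|\sum_jC_j$, $Q|\prt|\sum_jC_j$ and $R|\prt|\sum_jC_j$.

The model comes from photolithography, where a wafer can be exposed only while the reticle carrying its pattern is in the machine. As pointed out in \cite{janssen}, the machines of a real lithography bay are not identical. We therefore ask how much the machines may differ before the problem can no longer be solved exactly, or almost exactly.

Without resources these questions are well understood. The problem $R||\sum_jC_j$ is an assignment problem \cite{bruno}. With weights and release dates, a polynomial-time approximation scheme (PTAS) was given by Afrati et al.~\cite{afrati} for identical machines and for a fixed number of unrelated machines, and by Chekuri and Khanna~\cite{chekuri} for uniform machines.

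With resources, Janssen et al.\ gave a $(2-\frac1m)$-approximation for $P|\prt|\sum_jC_j$ and solved the case of unit processing times. Strusevich~\cite{strusevich} later found a faster algorithm for that case. Janssen et al.\ also proved that $R|\prt|\sum_jC_j$ is strongly $\NP$-hard. They conjectured $\NP$-hardness for identical machines, and asked whether some optimal schedule has shortest processing time (SPT) order on every machine. Two neighbouring problems are strongly $\NP$-hard on two identical machines: the problem with chains of precedence constraints \cite{du} and the problem with an arbitrary conflict graph \cite{tellache}. For the makespan on identical machines, Deppert et al.~\cite{deppert} give approximation schemes that need either a fixed number of machines or additional machines.

Our main result is a PTAS for the total weighted completion time with resources and release dates on machines of \emph{bounded width} (Theorem~\ref{ptas}). Identical and uniform machines have width 1, and $m$ unrelated machines have width at most $m$. One algorithm therefore extends the three schemes of \cite{afrati,chekuri} just mentioned to jobs with resources, although with a much larger running time. It also handles a fixed number of machine types with arbitrary speeds within each type. The bound on the width cannot be dropped unless $\mathcal P=\NP$.

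Our second result is a dichotomy for the unweighted problem without release dates. Every fixed vector of rational speeds that are not all equal gives an $\NP$-hard problem. One faster machine among arbitrarily many identical ones gives a strongly $\NP$-hard problem (Theorem~\ref{hard}), so the PTAS cannot be made fully polynomial unless $\mathcal P=\NP$. Equal speeds are the only exception. For them an optimal schedule, with SPT order on every machine, can be found in polynomial time (Theorem~\ref{identical}).

Several of our tools are known. The division of time into long phases with a shifted origin follows Sitters~\cite{sitters}. We apply the linear grouping of Fernandez de la Vega and Lueker~\cite{vega} to the machines. This creates large pools of identical machines, on which a linear program can be rounded with little loss, as in the throughput algorithm of Im, Li and Moseley~\cite{im}. Size gaps \cite{sevastianov} and random delays \cite{shmoys} come from shop scheduling, and filtering from \cite{lin}. For equal speeds we exchange processing times and weights. Without resources this symmetry is due to Hall and Chudak (see \cite{goemans,bringmann}), and is proved by reversing the sequence on each machine. Reversal can create resource conflicts, so we use list scheduling instead. A related comparison of preemptive schedules with linear functions of the processing times is made by J\"ager, Lindermayr and Zondervan~\cite{jager}.

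\section{Definitions}
There are $m$ machines and a set $J$ of $n$ jobs. Job $j$ has a weight $w_j>0$, a release date $e_j\ge0$ and a processing time $p_{ij}>0$ on machine $i$. All data are rational, except that $p_{ij}=\infty$ is allowed as long as every job has some finite processing time. We write $w(U)=\sum_{j\in U}w_j$. The machines are \emph{uniform} if $p_{ij}=p_j/s_i$ for speeds $s_i>0$, and \emph{identical} if $p_{ij}=p_j$.

\begin{definition}
The jobs are partitioned into classes called \emph{resources}. A \emph{schedule} gives each job $j$ a machine $i$ and an interval $[C_j-p_{ij},C_j)$ that starts no earlier than $e_j$. Jobs on the same machine have disjoint intervals, and so do jobs of the same resource. The minimum of $\sum_jw_jC_j$ is denoted by $\OPT$.
\end{definition}

The following parameter measures how far the machines are from being ordered by quality.

\begin{definition}
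A \emph{line} is a sequence of machines $i_1,i_2,\dots$ with $p_{i_1j}\le p_{i_2j}\le\cdots$ for every job $j$. The \emph{width} of an instance is the least number of lines into which the machines can be partitioned.
\end{definition}

A smallest partition into lines is a minimum chain partition, and can be found by bipartite matching. If there are $k$ machine types, and machines of the same type differ only by a speed factor, the width is at most $k$.

Our approximation scheme builds its schedule from pieces that leave some jobs for later.

\begin{definition}
A \emph{partial schedule} $\sigma$ is a schedule of a subset of the jobs. Its \emph{length} is its largest completion time. For $T>0$, put
\[
\Phi_T(\sigma)=\sum_{j\in\sigma}w_jC_j+11T\sum_{j\notin\sigma}w_j .
\]
\end{definition}

We use two classical results. By K\H{o}nig's theorem, the edges of a bipartite multigraph of maximum degree $D$ can be split into $D$ matchings in polynomial time. The rounding theorem of Lenstra, Shmoys and Tardos~\cite{lst} concerns a fractional assignment $(x_{ij})$ of jobs to machines, with machine loads at most $M$ and with $p_{ij}\le T$ whenever $x_{ij}>0$. It gives, in polynomial time, an integral assignment that uses only pairs with $x_{ij}>0$ and has machine loads at most $M+T$.

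\section{Problem properties on identical machines}
In this section the machines are identical and all release dates are zero. We fix the machines and the resources, and write $\mathcal I(p,w)$ for the instance with processing times $p$ and weights $w$.

\begin{definition}
Fix a list of all jobs. At any time, the \emph{head} of a resource is its first unfinished job in the list. The \emph{list schedule} always processes the first $m$ heads in the list, or all heads if there are fewer.
\end{definition}

This rule never interrupts a job. Indeed, a head $j$ remains a head until it finishes. The number of heads before $j$ is the number of resources with an unfinished job before $j$, and this number cannot grow.

\begin{lemma}\label{transpose}
Let $\ell_j$ be the completion times of a schedule for $\mathcal I(w,p)$. Every list schedule for $\mathcal I(p,w)$ in order of non-increasing $\ell_j$ satisfies $\sum_jw_jC_j\le\sum_jp_j\ell_j$. Consequently, $\mathcal I(p,w)$ and $\mathcal I(w,p)$ have the same optimal value.
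\end{lemma}
\begin{proof}
Let $U(t)$ and $A(t)$ be the sets of unfinished and of running jobs at time $t$ in the list schedule. Let $A'(u)$ be the set of jobs running at time $u$ in the given schedule. We claim that
\begin{equation}\label{count}
|U(t)\cap A'(u)|\le|\{j\in A(t):\ell_j>u\}|\qquad\text{for all }t,u\ge0.
\end{equation}
The jobs counted on the left have distinct resources and satisfy $\ell_j>u$. So at time $t$ there are at least as many heads with $\ell_j>u$. These heads precede all other heads, and the left side is at most $m$. This proves (\ref{count}).

Integrate over $t$ and $u$. Job $j$ contributes $C_jw_j$ to the left side and $p_j\ell_j$ to the right side, which gives the inequality. Applying it to optimal schedules, in both directions, shows that the optimal values agree.
\end{proof}

\begin{theorem}\label{identical}
$P|\prt|\sum_jC_j$ can be solved in $O(n^3\log n)$ time. The optimal schedule found has SPT order on every machine.
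\end{theorem}
\begin{proof}
The instance $\mathcal I(1,p)$ has unit processing times, so its start times may be rounded down to integers. We must then give each job a \emph{level} $\ell_j\in\{1,\dots,n\}$ and minimize $\sum_jp_j\ell_j$. A level may hold at most $m$ jobs, all of different resources. As observed in \cite{janssen}, this is a min-cost flow problem. Job $j$ of resource $r$ supplies one unit, and has an arc of cost $lp_j$ to a node $(r,l)$ for each level $l$. Node $(r,l)$ has an arc of capacity 1 to node $l$, which has an arc of capacity $m$ to the sink. There are $O(n^2)$ arcs, so $n$ shortest path augmentations take $O(n^3\log n)$ time. By Lemma~\ref{transpose}, any list schedule in order of non-increasing optimal levels is optimal for $\mathcal I(p,1)$.

Call a job of level $l$ a \emph{follower} if its resource has a job of level $l+1$, and call that job its \emph{leader}. Within each level we list the followers first. The inequality of Lemma~\ref{transpose} is now an equality. Both sides of (\ref{count}) are constant on the cells of a finite grid of half-open rectangles, so (\ref{count}) is an equality everywhere. Thus the number of unfinished jobs of level $l$ always equals the number of running jobs of level at least $l$.

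Fix a completion time $t$. Let $F_l$ and $S_l$ be the sets of jobs of level $l$ that finish and start at $t$. Comparing the situation just before $t$ with that at $t$ gives $|F_l|=\sum_{l'\ge l}(|F_{l'}|-|S_{l'}|)$ for all $l\ge1$. Hence $|S_l|=|F_{l+1}|$.

Every follower starts when its leader finishes. Indeed, by induction over the completion times, the followers of level $l$ that are heads at $t$ and did not start earlier are those whose leaders are in $F_{l+1}$. There are at most $|S_l|$ of them, and they precede the other waiting heads of level $l$. So all of them start at $t$.

Match $F_{l+1}$ with $S_l$, pairing leaders with their followers and the other jobs arbitrarily. If $j\in F_{l+1}$ is matched with $j'\in S_l$, put $j'$ on the machine of $j$. Either the two jobs share a resource, or $j$ has no follower and $j'$ has no leader. In both cases their levels can be exchanged. Optimality of the levels gives $p_j\le p_{j'}$, so every machine is in SPT order.
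\end{proof}

\section{A single time window}\label{window}
We return to general processing times, weights and release dates. In this section we approximate the best partial schedule of a given length $T$, with an additive error. The machines are partitioned into at most $k$ lines, where $k$ is a constant.

Scale so that $T=1$ and $w(J)=1$, and write $\Phi=\Phi_1$. Let $\sigma^*$ minimize $\Phi$ among the partial schedules of length at most 1. Fix $\rho\le1/20$ with $1/\rho$ an integer. The notation $O(\rho)$ hides absolute constants only. Note that removing jobs of total weight $O(\rho)$ increases $\Phi$ by $O(\rho)$.

We first fix the constants. Given an integer $\mu\ge0$, put $\nu=k\mu$ and $\Delta_0=1$. For $0\le a<1/\rho$, define
\[
h_a=\frac{2\nu}{\Delta_a},\qquad
\beta_a=\rho\Delta_a,\qquad
\eta_a=\frac{\rho\beta_a}{h_a+\nu+1},\qquad
\Delta_{a+1}=\rho^2\eta_a .
\]
Put $G(\mu)=(1+\max_ah_a)/\rho^3$ and $g=\Delta_{1/\rho}/n$. By induction, $h_a$ and $\Delta_a/\Delta_{a+1}$ are integers. The numbers $\Delta_{a+1}$, $\rho\beta_a$ and $\beta_a$ are multiples of $g$, and $ng\le\rho$. Finally, let $\mu_0=0$ and $\mu_{b+1}=\mu_b+G(\mu_b)$.

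\begin{definition}
A \emph{setting} consists of a number $\mu=\mu_b$ with $0\le b<1/\rho$, an index $0\le a<1/\rho$, and a set of at most $h_a$ resources, called \emph{heavy}. The other resources are \emph{light}.

The first $\mu$ machines of each line (all of them, if the line is shorter) are \emph{singles}. The remaining machines of the line are cut into consecutive groups of $G=G(\mu)$ machines, and each complete group is a \emph{pool}. A \emph{site} is a single or a pool. The \emph{duration} $d_{jq}$ of job $j$ at site $q$ is its largest processing time on a machine of $q$, rounded up to a multiple of $g$.
\end{definition}

There are polynomially many settings, and each has at most $\nu$ singles. Within a setting we drop the index $a$ and write
\[
\delta=\Delta_{a+1}=\frac{\rho^3\beta}{h+\nu+1},\qquad
B=(1+\rho)\beta,\qquad L=(1+5\rho)\beta,\qquad K=\frac{1+\rho}{\beta}.
\]
For $l=1,\dots,K$, \emph{slot} $l$ is the interval $[lL,(l+1)L)$. The last slot ends at $(1+\rho+\beta)(1+5\rho)\le2$. We now define a relaxation that only records how much time is used in each slot.

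\begin{definition}
A \emph{placement} of job $j$ is a site $q$ together with a non-empty set $I$ of consecutive slots such that $e_j\le L\min I$. It must be of one of two kinds.
\begin{itemize}
\item \emph{Short:} $d_{jq}\le\delta$ and $|I|=1$. The job has load $d_{jq}$ in this slot.
\item \emph{Long:} $\delta<d_{jq}\le|I|L$. The job has load $B$ in every slot of $I$.
\end{itemize}
A placed job costs $w_j(\max I+1)L$, and an unplaced job costs $11w_j$. A \emph{plan} places some of the jobs such that:
\begin{enumerate}
\item[(P1)] in each slot, each resource has load at most $B$;
\item[(P2)] each light resource has load at most $\delta$ on all singles and slots together;
\item[(P3)] in each slot, each single has load at most $B$, and the light resources have total load at most $GB$ in each pool.
\end{enumerate}
\end{definition}

\begin{lemma}\label{exists}
In some setting there is a plan of cost at most $\Phi(\sigma^*)+O(\rho)$.
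\end{lemma}
\begin{proof}
We begin with the machines. The ranges $(\mu_b,\mu_{b+1}]$ are disjoint. So for some $b<1/\rho$, the jobs that $\sigma^*$ runs on the machines in these positions, over all lines, weigh at most $\rho$. Remove these jobs and take $\mu=\mu_b$. In every line and for every $i>\mu$, move the jobs of the machine in position $i+G$, if there is one, to the machine in position $i$. The latter belongs to a pool, all of whose machines precede position $i+G$. So even the slowest machine of that pool needs no more time for a moved job than the job had before.

Now give every job its duration $d_{jq}$, and postpone the $i$th job in order of start time by $(i-1)g$. The schedule stays feasible, and completion times grow by at most $ng\le\rho$. Its length is at most $1+\rho=K\beta$.

Let $y_r$ be the total time that resource $r$ spends on singles in this schedule. Call job $j$ of resource $r$ \emph{bad for $a$} if its duration or $y_r$ lies in $(\Delta_{a+1},\Delta_a]$. A job is bad for at most two indices. Choose $a<1/\rho$ whose bad jobs weigh at most $2\rho$, and remove them. Declare the resources with $y_r>\Delta$ heavy. There are at most $2\nu/\Delta=h$ of them. Every light resource now spends at most $\delta$ on singles, and every remaining duration is at most $\delta$ or larger than $\Delta$.

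Associate the interval $[(l-1)\beta,l\beta)$ with slot $l$. A job of duration at most $\delta$ is placed in the slot whose interval contains its start. A job of duration $d>\Delta=\beta/\rho$ is placed in the set $I$ of all slots whose intervals it covers. Here $|I|\ge d/\beta-2\ge(1-2\rho)d/\beta$, so $d\le|I|L$. In both cases the job started before $L\min I$, so the condition on its release date holds.

Consider one resource, or one machine, in one slot. Its load comes either from a single long job, or from short jobs of total duration at most $\beta+\delta\le B$. This gives (P1) and (P3), and (P2) was shown above. Finally, a job that completed at time $C\le1+\rho$ has $(\max I+1)L\le(1+5\rho)(C+2\beta)=C+O(\rho)$.
\end{proof}

We do not optimize over plans directly. We allow the light resources to satisfy (P3) on average.

\begin{definition}
A \emph{pattern} of a resource specifies, for each of its jobs, a placement or that the job is unplaced. A \emph{random plan} consists of one pattern for each heavy resource and an explicitly listed probability distribution on patterns for each light resource. Conditions (P1) and (P2) must hold for every outcome, and (P3) must hold for the expected loads.
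\end{definition}

\begin{lemma}\label{compute}
For every setting, one can compute in polynomial time a random plan whose expected cost is at most the cost of every plan.
\end{lemma}
\begin{proof}
A job has polynomially many placements. A load that is at most $B$ is a multiple of $g$, and so takes one of $O(n)$ values.

Treat the jobs of the heavy resources one at a time by dynamic programming. The state records the load of every heavy resource and every single in every slot, and each of these loads must stay at most $B$. A state has at most $(h+\nu)K$ entries, which is a constant. For each reachable final state we obtain cheapest patterns of the heavy resources that produce it.

For a light resource, build a layered acyclic graph in the same way, with one layer per job. A node records the loads of the resource in the $K$ slots and its total load on singles, subject to (P1) and (P2). An arc represents a decision for the next job. Paths through all layers correspond to the patterns satisfying (P1) and (P2). Both the cost and the load at any site in any slot are additive along a path.

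For each final state of the heavy resources, solve the following linear program. Send one unit of flow through the graph of every light resource, subject to (P3), at minimum cost. Keep the state and flow of least total cost, and decompose each flow into polynomially many paths. This gives a random plan. Every plan yields a final state and an integral solution of the corresponding program, so the cost bound follows.
\end{proof}

\begin{lemma}\label{round}
From a random plan of expected cost $Z$, one can compute deterministically in polynomial time a partial schedule $\sigma$ of length at most 2 with $\Phi(\sigma)\le Z+O(\rho)$.
\end{lemma}
\begin{proof}
We first give a randomized construction. Every light resource $r$ draws a pattern, and a uniform \emph{shift} $\xi_r\in\{0,g,\dots,B-g\}$. All draws are independent. Each placed job will either be removed or receive an interval of length $d_{jq}$ inside its slots. In the second case it respects its release date and contributes at most its cost to $\Phi$. So it suffices to remove each job with probability $O(\rho)$.

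For now we allow a pool to use more than $G$ machines, and we give each heavy resource a private machine in every pool. Every long job starts at the beginning of its first slot. By (P1), no other job of its resource is placed in its slots. A long job on a single belongs to a heavy resource, by (P2). By (P3), no other job is then placed on that single in those slots, in any outcome.

\medskip\noindent\emph{Step 1: loads on singles.}
Suppose job $j$ of a light resource $r$ is placed on single $q$ in slot $l$. Remove $j$ if the load drawn there by the other light resources exceeds its expectation by more than $\rho\beta$. This load is a sum of independent variables in $[0,\delta]$ with total mean at most $B$, so its variance is at most $\delta B$. By Chebyshev's inequality, $j$ is removed with probability at most $\delta B/(\rho\beta)^2\le2\rho$. Afterwards each single has load at most $B+\rho\beta+\delta\le(1+3\rho)\beta$ in each slot.

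\medskip\noindent\emph{Step 2: short jobs on singles and short jobs of heavy resources.}
Fix a slot. Merge the remaining jobs of one light resource on one single into a \emph{lump}, to be processed without a break. The lumps of a resource have total length at most $\delta$. Form the following lists:
\begin{itemize}
\item for each heavy resource and each single, the short jobs of that resource on that single;
\item for each heavy resource, its short jobs in pools;
\item for each single, its lumps.
\end{itemize}
Cut each list into \emph{bundles} of length at most $\eta+\delta$, all but the last of length at least $\eta$.

View the bundles as edges of a bipartite multigraph between heavy resources and singles. A bundle of the second or third kind gets a new vertex as its other end. A vertex meets at most $h+\nu+1=\rho\beta/\eta$ lists, of total length at most $(1+3\rho)\beta$. So the maximum degree is at most $(1+4\rho)\beta/\eta$, and we can split the bundles into at most that many matchings.

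Give each matching its own period of length $\eta+2\delta$. In this period the jobs in a bundle of a heavy resource run back to back, using the private machines in the pools. A lump is started as soon as its single and its resource are both free. It waits only for other lumps of its bundle or of its resource, so it finishes within $(\eta+\delta)+\delta$. All periods fit in the slot, since their total length is at most $(1+4\rho)(1+2\rho^2)\beta\le L$. Note that Steps 1 and 2 do not depend on the shifts.

\medskip\noindent\emph{Step 3: short jobs of light resources in pools.}
Fix a light resource $r$ and a slot $l$. Order the short jobs of $r$ that are placed in pools in this slot. If the jobs before $j$ have total duration $x$, start $j$ at
\[
lL+\big((\xi_r+x)\bmod B\big).
\]
These jobs are disjoint by (P1), and they end within the slot because $B+\delta\le L$. Given all patterns, the start of $j$ is uniform on $B/g$ points with spacing $g$.

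Remove $j$ if it overlaps a lump of $r$. There are at most $\nu$ such lumps in the slot, and each excludes an open interval of start times of length at most $2\delta$. So $j$ is removed with probability at most $2\nu\delta/B\le\rho$. No resource conflicts remain.

\medskip\noindent\emph{Step 4: machines in pools.}
For a light resource $r$, let $Y_{rq}(t)\in\{0,1\}$ indicate that $r$ has a job in pool $q$ at time $t$, before the removals of Step 3. Given the pattern of $r$, the probability that $Y_{rq}(t)=1$ is at most $1/B$ times the load of $r$ in $q$ in the slot containing $t$. So (P3) gives $\sum_r\mathbb E\,Y_{rq}(t)\le G$.

Suppose job $j$ of a light resource $r$ starts at time $t$ in pool $q$. Remove $j$ if $\sum_{r'\ne r}Y_{r'q}(t)$ exceeds its expectation by more than $\rho G$. Given the draws of $r$, both $q$ and $t$ are fixed, and this sum has variance at most $G$. So $j$ is removed with probability at most $1/(\rho^2G)\le\rho$.

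At any time, at most $(1+\rho)G+1$ remaining jobs of light resources are in pool $q$. To see this, apply the removal rule to the one that started last. Since the jobs are intervals, they can be assigned to that many machines. With the private machines, the pool uses at most $(1+\rho)G+1+h\le(1+2\rho)G$ machines. In each pool keep the $G$ machines that carry the most weight, and remove the jobs on the others. This removes total weight at most $2\rho$. Every real machine of $q$ can process $j$ within $d_{jq}$, so we have a feasible partial schedule.

\medskip\noindent\emph{Step 5: derandomization.}
A placed job $j$ of a light resource is subject to one Chebyshev test, in Step 1 or in Step 4. Let $Q_j$ be the square of the tested deviation divided by the square of its threshold, and let $Q_j=0$ for all other jobs. Then $\mathbb E\,Q_j\le2\rho$, and $Q_j\ge1$ whenever the test removes $j$. Put
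\[
\Psi=\text{cost of the patterns}+11\sum_jw_jQ_j .
\]
After expanding the squares, $\Psi$ is a sum of polynomially many terms, each depending on the draws of at most three resources. Every draw has polynomially many outcomes. Hence conditional expectations of $\Psi$ can be computed in polynomial time.

Fix the patterns one at a time without increasing the conditional expectation, and carry out Steps 1 and 2. Now add to $\Psi$ eleven times the weight removed in Step 3. This adds at most $11\rho$ to the expectation, and each new term depends on a single shift. Fix the shifts in the same way. Including the weight removed at the end of Step 4, we get $\Phi(\sigma)\le Z+22\rho+11\rho+22\rho$.
\end{proof}

\begin{proposition}\label{win}
Fix $k$ and $\gamma>0$. Given an instance of width at most $k$ and a rational $T>0$, one can compute in polynomial time a partial schedule $\sigma$ of length at most $2T$ such that
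\[
\Phi_T(\sigma)\le\Phi_T(\sigma')+\gamma\,T\,w(J)
\]
for every partial schedule $\sigma'$ of length at most $T$.
\end{proposition}
\begin{proof}
Choose $\rho$ sufficiently small compared with $\gamma$. Apply Lemmas~\ref{compute} and~\ref{round} in every setting and keep the best result. The bound follows from Lemma~\ref{exists}.
\end{proof}

\section{Machines of bounded width}
The error in Proposition~\ref{win} is proportional to the weight of all jobs presented to it. Before opening a long window, we must therefore dispose of most of the weight that an optimal schedule finishes much earlier. A constant-factor method is enough for this.

Fix an optimal schedule with completion times $C_j^*$. Let $u(t)$ be the total weight of the jobs with $C^*_j>t$, so that $\OPT=\int_0^\infty u(t)\,dt$.

\begin{lemma}\label{clean}
Given $J'\subseteq J$ and $T>0$, one can in polynomial time schedule some jobs of $J'$ within $[2T,11T]$ such that the other jobs of $J'$ weigh at most $2u(T)$.
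\end{lemma}
\begin{proof}
Introduce a variable $x_{ij}\ge0$ for each $j\in J'$ and each machine $i$ with $e_j+p_{ij}\le T$. Put $x_j=\sum_ix_{ij}$ and $\bar p_j=\sum_ip_{ij}x_{ij}$. Minimize $\sum_{j\in J'}w_j(1-x_j)$ subject to
\[
x_j\le1\ \ \forall j,\qquad
\sum_jp_{ij}x_{ij}\le T\ \ \forall i,\qquad
\sum_{j\in r\cap J'}\bar p_j\le T\ \ \text{for every resource }r .
\]
The jobs with $C_j^*\le T$ give a solution of value at most $u(T)$. In an optimal solution, the jobs with $x_j<1/2$ therefore weigh at most $2u(T)$. We schedule the others.

For each of them, the variables with $p_{ij}>4\bar p_j$ sum to at most $1/4$. Set these to zero and rescale the rest, by a factor of at most 4, so that they sum to 1. The rounding theorem gives an assignment with machine loads at most $5T$. Job $j$ now takes at most $4\bar p_j$, so each resource has load at most $4T$. From time $2T$ on, start a job whenever its machine and its resource are both free. Every job has been released by then, and finishes within a further $5T+4T$.
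\end{proof}

\begin{theorem}\label{ptas}
For every fixed $k$ and $\varepsilon>0$, there is a deterministic polynomial-time $(1+\varepsilon)$-approximation for minimizing $\sum_jw_jC_j$ without preemption, with release dates and a single resource per job, on unrelated machines of width at most $k$.
\end{theorem}
\begin{proof}
Let $c=\lceil30/\varepsilon\rceil$ and $\tau=2^{-c}\min_{i,j}p_{ij}$. For $\alpha\in\{0,\dots,c-1\}$, put $T_v=2^{\alpha+cv}\tau$ for $v\ge0$. We construct a schedule for each $\alpha$ and return the best one. We have
\[
\sum_{\alpha=0}^{c-1}\sum_{v\ge0}T_vu(T_v)=\sum_jw_j\sum_{i\ge0:\ 2^i\tau<C_j^*}2^i\tau\le2\,\OPT .
\]
So for the analysis we may fix $\alpha$ with $\sum_vT_vu(T_v)\le2\,\OPT/c$.

The schedule consists of consecutive phases $v=1,2,\dots$ of length $11T_v$. Let $J_v$ be the set of jobs not scheduled before phase $v$. Apply Proposition~\ref{win} to $J_v$, with $T=T_v$ and $\gamma=2^{-c}$, to obtain $\sigma_v$. Then apply Lemma~\ref{clean}, with $T=T_v$, to the jobs that are left. Both calls use the original release dates. Postpone both schedules by the start time of the phase, which keeps them feasible.

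We have $w(J_v)\le2u(T_{v-1})$. For $v\ge2$ this is Lemma~\ref{clean}, and for $v=1$ it holds because $u(T_0)=w(J)$. The length of the optimal schedule is at most $\max_je_j$ plus $n$ times the largest finite processing time. So no jobs are left after polynomially many phases.

The integral of the unfinished weight over phase $v$ is at most $\Phi_{T_v}(\sigma_v)$, evaluated on $J_v$. Compare $\sigma_v$ with the optimal schedule restricted to the jobs of $J_v$ with $C_j^*\le T_v$. This gives
\begin{align*}
\Phi_{T_v}(\sigma_v)
&\le\int_0^{T_v}\min\{u(t),w(J_v)\}\,dt+11T_vu(T_v)+2^{-c}T_v\,w(J_v)\\
&\le\int_{T_{v-1}}^{T_v}u(t)\,dt+11T_vu(T_v)+4T_{v-1}u(T_{v-1}).
\end{align*}
Summing over the phases, the objective value is at most
\[
\OPT+15\sum_{v\ge0}T_vu(T_v)\le\Big(1+\frac{30}{c}\Big)\OPT\le(1+\varepsilon)\OPT .\qedhere
\]
\end{proof}

\begin{corollary}
$Q|\prt|\sum_jw_jC_j$ has a PTAS, and so does $Rm|\prt|\sum_jw_jC_j$ for every fixed $m$. Both statements remain true with release dates.
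\end{corollary}

Without a bound on the width there is no PTAS unless $\mathcal P=\NP$, even for unit weights and no release dates. To see this, take a bipartite graph. Let one side be the machines and the other the resources, and let each edge be a unit job that can run only on its own machine. The problem becomes minimum sum edge coloring of bipartite graphs, which Marx~\cite{marx} proved to be APX-hard.

\section{Machines with different speeds}
We now show that Theorem~\ref{identical} does not survive any difference in speed. In this section all weights are 1 and all release dates are 0. By scaling, the speeds are integers $s_1\ge\dots\ge s_m$, and we assume $s_1>s_m$. Put $S=\sum_is_i$.

\begin{definition}
In PROPORTIONAL PARTITION we are given positive integers $a_1,\dots,a_N$ and $b$ with $\sum_ha_h=bS$. The question is whether $\{1,\dots,N\}$ has a partition $A_1,\dots,A_m$ with $\sum_{h\in A_i}a_h=bs_i$ for every $i$.
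\end{definition}

\begin{lemma}\label{proportional}
PROPORTIONAL PARTITION is $\NP$-hard for every fixed speed vector with $m\ge2$. It is strongly $\NP$-hard for the speeds $(2,1,\dots,1)$ with $m$ part of the input.
\end{lemma}
\begin{proof}
We reduce from PARTITION and from 3-PARTITION \cite{garey}. Given a PARTITION instance with total $2E$, put $b=3E$. Add the $m$ \emph{large} numbers $bs_1-E$, $bs_2-E$ and $bs_3,\dots,bs_m$. An equal split of the original numbers gives a solution. Conversely, every part of a solution has sum at least $b>2E$, so it contains a large number. Each part then contains exactly one. The part containing $bs_1-E$ has a sum divisible by $3E$, so its original numbers sum to $E$.

Given a 3-PARTITION instance with $m-1$ triples of sum $b$, add the number $2b$. It must form $A_1$ on its own, and the other parts solve the original instance.
\end{proof}

\begin{theorem}\label{hard}
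$Q|\prt|\sum_jC_j$ is $\NP$-hard for every fixed vector of positive rational speeds that are not all equal. If $m$ is part of the input, it is strongly $\NP$-hard even for the speeds $(2,1,\dots,1)$.
\end{theorem}
\begin{proof}
Take an instance of PROPORTIONAL PARTITION. Let $D=\sum_ha_h$, let $\Lambda$ be the least common multiple of the speeds, and let $F=\{i:s_i=s_1\}$. We create $H=N+1+|F|(m-|F|)$ \emph{rounds} of $S$ jobs each. Put $z_h=3\Lambda Dh$.
\begin{itemize}
\item Round $h\le N$ has one \emph{marked} job of size $z_h-a_h$ and $S-1$ jobs of size $z_h$. Each of these jobs has a resource of its own.
\item The other rounds are \emph{test rounds}, and use $m$ shared resources $1,\dots,m$. There is one test round for each permutation $\pi$ of $\{1,\dots,m\}$ that is the identity or a transposition $(x\ y)$ with $x\in F$ and $y\notin F$. If round $h$ belongs to $\pi$, it has $s_{\pi(r)}$ jobs of size $z_h$ for each shared resource $r$.
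\end{itemize}
Every job is strictly longer than all jobs of earlier rounds.

Give the $l$th position from the end on machine $i$ the \emph{coefficient} $l/s_i$. Then $\sum_jC_j$ is at least the sum, over all jobs, of size times coefficient. Equality holds exactly when no machine is idle before its last job. Let $Z$ be the minimum of this sum over all assignments of jobs to distinct positions. It is obtained by sorting, giving longer jobs smaller coefficients. We claim that a schedule of value $Z$ exists if and only if we started from a yes-instance.

For each integer $c\ge1$, machine $i$ has exactly $s_i$ positions with coefficient in $(c-1,c]$, and the earliest of them has coefficient $c$. Hence a schedule has value $Z$ exactly when the following hold:
\begin{itemize}
\item no machine is idle before its last job;
\item each machine $i$ processes $s_i$ jobs of round 1, then $s_i$ jobs of round 2, and so on;
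\item each marked job is the first job of its round on its machine.
\end{itemize}
In such a schedule, let $A_i$ be the set of rounds whose marked job is on machine $i$. Define the \emph{offset} $o_i=\sum_{h\in A_i}a_h/s_i\in[0,D]$. The \emph{nominal} times are the times that would result if all $a_h$ were zero. Nominally, round $h$ occupies the same interval of length $z_h$ on all machines. In reality, every job of a test round on machine $i$ runs exactly $o_i$ earlier.

For a yes-instance, assign the marked jobs according to a solution. All offsets are then $b$, so each test round starts and ends simultaneously on all machines. In the round of $\pi$, put the jobs of resource $r$ on machine $\pi(r)$. This schedule is feasible and has value $Z$.

Conversely, take a feasible schedule of value $Z$. Divide the nominal interval of each test round into $\Lambda$ equal \emph{cells}. A cell has length at least $3D$, and every job of a test round nominally occupies a union of cells. At the midpoint of a cell, each machine really processes the job that nominally occupies the cell. These $m$ jobs have distinct resources. So every cell defines a bijection between the shared resources and the machines.

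Consider two consecutive cells, possibly of different rounds, with common boundary $t$. Let resource $r$ be on machine $i$ in the first cell and on machine $i'$ in the second. Suppose $i\ne i'$. Then both machines change resource at this boundary. The job of $r$ on $i$ ends at $t-o_i$, and its later job on $i'$ starts at $t-o_{i'}$. Feasibility gives $o_i\ge o_{i'}$, which also holds if $i=i'$. Summed over all $r$, both sides equal $\sum_io_i$, so all these inequalities are equalities. Thus all machines that resource $r$ visits have the same offset, which we call $o(r)$.

In round $h$, belonging to $\pi$, a resource $r$ with $\pi(r)\in F$ completes work $s_1z_h$ in nominal time $z_h$. It must be on a machine of $F$ in every cell. There are $|F|$ such resources, so
\[
\sum_{r:\ \pi(r)\in F}o(r)=\sum_{i\in F}o_i .
\]
Comparing the identity with the transposition $(x\ y)$ gives $o(x)=o(y)$ for all $x\in F$ and $y\notin F$. Both $F$ and its complement are non-empty, so all offsets are equal. Since $\sum_is_io_i=bS$, their common value is $b$. Hence $A_1,\dots,A_m$ is a solution.

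For fixed speeds the reduction takes polynomial time. For the speeds $(2,1,\dots,1)$ we have $S=m+1$, $\Lambda=2$ and $H=N+m$, so all numbers are polynomial in $N$, $m$ and $D$. Both statements now follow from Lemma~\ref{proportional}.
\end{proof}

In the strongly $\NP$-hard instances, $2\,\OPT$ is a polynomially bounded integer. So $Q|\prt|\sum_jC_j$ has no fully polynomial approximation scheme unless $\mathcal P=\NP$. Together with Theorem~\ref{identical}, we also obtain the dichotomy.

\begin{corollary}
Assume $\mathcal P\ne\NP$. For a fixed vector of positive rational speeds, $Q|\prt|\sum_jC_j$ is polynomially solvable if and only if all speeds are equal.
\end{corollary}

\section{Conclusion}
With a single resource per job, the total completion time can be minimized exactly on identical machines, and becomes $\NP$-hard as soon as two speeds differ. It can still be approximated arbitrarily well on machines of bounded width, even with weights and release dates.

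The degree of the polynomial in Theorem~\ref{ptas} grows extremely fast with $1/\varepsilon$, so the scheme is not practical. We do not know whether a running time of the form $f(k,\varepsilon)$ times a fixed polynomial is possible. For fixed speeds we proved $\NP$-hardness only in the ordinary sense, and we leave open whether two uniform machines admit a pseudo-polynomial algorithm. Our reduction also relies on jobs not being interrupted, so it does not settle the preemptive problem on uniform machines.

\begin{thebibliography}{99}
\bibitem{afrati} F.~Afrati, E.~Bampis, C.~Chekuri, D.~Karger, C.~Kenyon, S.~Khanna, I.~Milis, M.~Queyranne, M.~Skutella, C.~Stein and M.~Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. In \emph{Proc.\ FOCS}, 1999.
\bibitem{bringmann} K.~Bringmann, D.~Hermelin, T.~Koana and D.~Shabtay. Lawler--Moore speedups via additive combinatorics. arXiv:2604.13642, 2026.
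\bibitem{bruno} J.~Bruno, E.~G.~Coffman, Jr.\ and R.~Sethi. Scheduling independent tasks to reduce mean finishing time. \emph{Communications of the ACM} 17, 1974.
\bibitem{chekuri} C.~Chekuri and S.~Khanna. A PTAS for minimizing weighted completion time on uniformly related machines. In \emph{Proc.\ ICALP}, 2001.
\bibitem{deppert} M.~A.~Deppert, K.~Jansen, M.~Maack, S.~Pukrop and M.~Rau. Scheduling with many shared resources. arXiv:2210.01523, 2022.
\bibitem{du} J.~Du, J.~Y.-T.~Leung and G.~H.~Young. Scheduling chain-structured tasks to minimize makespan and mean flow time. \emph{Information and Computation} 92, 1991.
\bibitem{vega} W.~Fernandez de la Vega and G.~S.~Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1, 1981.
\bibitem{garey} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{goemans} M.~X.~Goemans and D.~P.~Williamson. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. \emph{SIAM Journal on Discrete Mathematics} 13, 2000.
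\bibitem{graham} R.~L.~Graham, E.~L.~Lawler, J.~K.~Lenstra and A.~H.~G.~Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. \emph{Annals of Discrete Mathematics} 5, 1979.
\bibitem{im} S.~Im, S.~Li and B.~Moseley. Breaking $1-1/e$ barrier for non-preemptive throughput maximization. In \emph{Proc.\ IPCO}, 2017.
\bibitem{jager} S.~J\"ager, A.~Lindermayr and B.~Zondervan. Single-machine guarantees on unrelated machines and beyond: proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.
\bibitem{janssen} T.~Janssen, C.~Swennenhuis, A.~Bitar, T.~Bosman, D.~Gijswijt, L.~van Iersel, S.~Dauz\`ere-P\'er\`es and C.~Yugma. Parallel machine scheduling with a single resource per job. arXiv:1809.05009, 2018.
\bibitem{lst} J.~K.~Lenstra, D.~B.~Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46, 1990.
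\bibitem{lin} J.-H.~Lin and J.~S.~Vitter. $\varepsilon$-approximations with minimum packing constraint violation. In \emph{Proc.\ STOC}, 1992.
\bibitem{marx} D.~Marx. Complexity results for minimum sum edge coloring. \emph{Discrete Applied Mathematics} 157, 2009.
\bibitem{sevastianov} S.~V.~Sevastianov and G.~J.~Woeginger. Makespan minimization in open shops: a polynomial time approximation scheme. \emph{Mathematical Programming} 82, 1998.
\bibitem{shmoys} D.~B.~Shmoys, C.~Stein and J.~Wein. Improved approximation algorithms for shop scheduling problems. \emph{SIAM Journal on Computing} 23, 1994.
\bibitem{sitters} R.~Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. \emph{SIAM Journal on Computing} 50, 2021.
\bibitem{strusevich} V.~A.~Strusevich. Minimizing total completion time on parallel machines with unit length jobs that need one additional resource. \emph{Siberian Electronic Mathematical Reports} 19, 2022.
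\bibitem{tellache} N.~E.~Tellache, L.~Aoudia and M.~Boudhar. Scheduling on identical machines with conflicts to minimize the total completion time. arXiv:2507.01759, 2025.
\end{thebibliography}

\end{document}
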